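# Optimal scaling of the random walk Metropolis without unimodality: 2.38 survives where 0.234 does not

Claude

*Autonomous unpublished manuscript*

The random walk Metropolis is usually tuned either to an acceptance rate of 0.234 or to a scale of $2.38/\sqrt d$ in the natural units of the target. The first rule is generally regarded as the more robust. Sherlock and Roberts justified both for elliptically symmetric unimodal targets whose mass lies in a thin shell. We ask what remains if the density may vary arbitrarily from one contour to the next, and find that the two rules exchange roles. Tuning to a fixed acceptance rate can be arbitrarily inefficient, but the optimal constant always lies in $[2,2\sqrt2]$. As $d\to\infty$, the choice 2.38 retains at least 94.8% of the expected square jump distance of the best symmetric proposal. Both statements are sharp, and the minimax constant is $4/\sqrt{\mathrm e}$. The reason is that the optimal scale is set by the mean curvature of the contours. We prove this in finite dimension for every spherically symmetric density, with no shell condition. The guarantee also holds for product targets reweighted by any subexponentially bounded function of the log-density. A weaker guarantee holds when the weight depends on one further statistic, and none holds when it depends on two further statistics.

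## 1. Introduction

Let $\pi$ be a Lebesgue density on $\mathbb R^d$. From its current value $\mathbf X$, the **random walk Metropolis** (RWM) proposes $\mathbf X+\lambda\mathbf Y$, where $\mathbf Y$ has a symmetric distribution and $\lambda>0$ is a scale parameter. The proposal becomes the next value $\mathbf X'$ with probability $\min\{1,\pi(\mathbf X+\lambda\mathbf Y)/\pi(\mathbf X)\}$. Otherwise $\mathbf X'=\mathbf X$.

For a standard Gaussian target and proposal in high dimension, the best scale is $2.38/\sqrt d$, at which a proportion 0.234 of the proposals is accepted. The target has two features that might explain this scale: the rate at which its density falls across the contours, and the curvature of the contours. The gradient of the log-density and the mean curvature are both of size $\sqrt d$, so the example cannot tell them apart.

They can be separated by keeping the contours and changing the heights attached to them. The target might then be a very thin annulus, a set of concentric rings, or a discontinuous function of the radius. We show that such changes can make the optimal acceptance rate arbitrarily small while hardly moving the optimal scale.

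### 1.1. Existing results

Roberts *et al.* [12] treat smooth product targets $\prod_i f(x_i)$. They obtain the optimal scale $2.38/\sqrt{dI}$, where $I$ is the Fisher information of $f$ for location, and the acceptance rate 0.234. Sherlock [14] and Yang *et al.* [17] give conditions on the derivatives of $\log\pi$ under which the same conclusions hold for dependent targets. The order of the scale can change when the individual factors are discontinuous (Neal *et al.* [9]) or rough (Vogrinc and Kendall [16]).

Our starting point is Sherlock and Roberts [15]. For a spherically symmetric unimodal target they show that a jump of length $\ell$ is accepted with probability $\mathbb P(|X_1|>\ell/2)$. They deduce that, for proposals of asymptotically constant length, the limiting optimal acceptance rate is 0.234 when the radius $|\mathbf X|$ concentrates and is smaller otherwise. Their formula rests on the fact that every inward move is accepted, so unimodality is essential to it. Fill and Janson [5] have recently obtained a sharp bound on the lag-one autocorrelation for the same class.

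Two papers are close to the present question. Beskos *et al.* [4] study targets that concentrate near an affine subspace in fixed dimension. They find that large steps with a vanishing acceptance rate are preferable in codimension one, that small steps are preferable in codimension three or more, and that codimension two is critical. The failure of acceptance-rate tuning on thin targets and the role of codimension are therefore their observations. Their ridges are flat, and they do not obtain a scale that is nearly optimal for all cross-sections. Plecháč and Simpson [10] show that adding a bounded function $V$ to the log-density changes the efficiency of the RWM by a factor of at most $\exp(2\operatorname{osc}V)$. This bound deteriorates as the oscillation grows, and is void if the new density vanishes anywhere.

The guarantees below have sharp constants that do not depend on the perturbation. We know of no earlier result of this kind.

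### 1.2. Efficiency and expected acceptance rate

The chain is stationary throughout. We write $\overline\alpha$ for the expected acceptance rate (EAR). As in [15], efficiency is measured by the expected square jump distance (ESJD),
$$S^2=\mathbb E|\mathbf X'-\mathbf X|^2,$$
with the Mahalanobis norm replacing the Euclidean norm for elliptical targets. A scaling is *optimal* if it is a global maximiser of the ESJD.

The guarantee that appears in our limit theorems is
$$\mathcal E(\mu):=\min\Bigl\{\mu\,\mathrm e^{(1-\mu^2)/2},\ \tfrac12\mu^2\,\mathrm e^{1-\mu^2/2}\Bigr\}.\tag{1}$$
Here $\mu$ is the transformed scale parameter of [15], so that the usual rule is $2\mu=2.38$. We have $\mathcal E(1.19)=0.948\ldots$. The maximum of $\mathcal E$ is $2\mathrm e^{-2/\mathrm e}=0.958\ldots$, attained at $2\mu=4/\sqrt{\mathrm e}=2.426\ldots$.

### 1.3. Outline of this paper

Section 2 relates the optimal scale to curvature for an arbitrary spherically symmetric density in finite dimension (Theorem 1). Section 3 imposes a shell condition and proves the guarantee (1) (Theorem 2). It then shows that the constants are sharp (Theorem 3) and passes to elliptical targets. Section 4 replaces the ellipses by the contours of a product density or a similar reference density (Theorem 4). Section 5 is a discussion, and the proofs are in the Appendix.

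## 2. Exact results for finite dimension

We first take $\mathbf Y\sim N(\mathbf 0,\mathbf I_d)$ and write $\varphi_\lambda$ for the density of $\lambda\mathbf Y$. Let $\mathbb E_a$ denote expectation given that the proposal is accepted. Under this law $(\mathbf X,\mathbf X')$ has the symmetric density
$$\min\{\pi(\mathbf x),\pi(\mathbf x')\}\,\varphi_\lambda(\mathbf x'-\mathbf x)/\overline\alpha(\lambda).$$
Define
$$\mathbf Z:=\frac{\mathbf X'-\mathbf X}{\lambda},\qquad \mathbf M:=\frac{\mathbf X+\mathbf X'}2+\frac\lambda2\mathbf Z',\qquad \eta(\lambda):=-\frac{\lambda\,\overline\alpha'(\lambda)}{\overline\alpha(\lambda)},$$
where $\mathbf Z'$ is an independent standard Gaussian vector. If the accepted jump is viewed as a Brownian increment, then $\mathbf M$ is the position of the path at half time. We call $\eta$ the **elasticity** of the EAR. Unlike the EAR, it takes almost the same value at the optimum for every target.

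**Lemma 1.** *For any target density with $d\ge3$, we have $\eta=d-\mathbb E_a|\mathbf Z|^2\ge0$ and $S^2=\lambda^2\overline\alpha\,(d-\eta)$. An optimal scaling exists if $\mathbb E|\mathbf X|^2<\infty$, and every optimal scaling $\hat\lambda$ satisfies*
$$\frac{2d}{d+4}\le\eta(\hat\lambda)\le2.\tag{2}$$

The sphere of radius $r$ has mean curvature $(d-1)/r$, by which we mean the sum of its principal curvatures. Put
$$m(\lambda)^2:=\frac{\lambda^2(d-2)^2}{4}\,\mathbb E_a\bigl[|\mathbf M|^{-2}\bigr].$$
Apart from a factor $(d-2)/(d-1)$, the number $2m(\lambda)$ is $\lambda$ times the root mean square of the mean curvature at the places where the chain moves.

**Theorem 1.** *Let $\pi$ be any spherically symmetric density, with $d\ge3$. For every $\lambda>0$,*
$$m(\lambda)^2\le\eta(\lambda)\le1+\frac{d-1}{d-2}\,m(\lambda)^2.\tag{3}$$
*Consequently every optimal scaling satisfies*
$$\frac{(d-2)(d-4)}{(d-1)(d+4)}\le m(\hat\lambda)^2\le2.\tag{4}$$

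Thus the optimal scale times the curvature lies between $2-O(1/d)$ and $2\sqrt2+O(1/d)$. This covers all the example targets of [15], including the diffuse targets and two-scale mixtures for which the 0.234 rule fails. For targets of bounded support we obtain explicit bounds.

**Corollary 1.** *Let $d\ge5$, and let $\pi$ be spherically symmetric and supported in $\{a\le|\mathbf x|\le b\}$, where $0<a<b<\infty$. Then*
$$\frac{2a}{d-1}\sqrt{\frac{d-4}{d+4}}\le\hat\lambda\le\frac{2\sqrt2\,b}{\sqrt{d(d-4)}}.$$

For example, when $d=100$ we have $1.94a\le d\hat\lambda\le2.89b$, whatever the density does between the two spheres.

### 2.1. General proposals

Write $\pi(\mathbf x)=p(|\mathbf x|)$. A jump $\mathbf y$ of length $\ell$ is accepted with probability
$$A(\ell):=\int\min\{\pi(\mathbf x),\pi(\mathbf x+\mathbf y)\}\,\mathrm d\mathbf x.$$
For any symmetric proposal, therefore,
$$\overline\alpha(\lambda)=\mathbb E[A(\lambda|\mathbf Y|)],\qquad S^2(\lambda)=\lambda^2\,\mathbb E[|\mathbf Y|^2A(\lambda|\mathbf Y|)].\tag{5}$$

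For an interval $J=[a,b]$, let $A_J(\ell)$ be the part of $A(\ell)$ in which both $|\mathbf x|$ and $|\mathbf x+\mathbf y|$ lie in $J$. Let $\omega_d$ be the area of the unit sphere in $\mathbb R^d$, let $Z$ be a standard Gaussian variable, and set
$$C_J(v):=\omega_d\int_{r,\,r+v\in J}\min\{p(r),p(r+v)\}\,\{r(r+v)\}^{(d-1)/2}\,\mathrm dr,\qquad G_J(\ell):=\mathbb E\Bigl[C_J\Bigl(\frac{\ell Z}{\sqrt{d-3}}\Bigr)\Bigr].$$
The next lemma separates the acceptance probability into a curvature factor and the one-dimensional quantity $G_J$.

**Lemma 2.** *Let $d\ge5$, $n=(d-3)/2$ and $c_d=\Gamma(d/2)/\{\sqrt n\,\Gamma((d-1)/2)\}$, so that $c_d\to1$.*

(i) *$G_J(\ell)$ is non-increasing and $\ell G_J(\ell)$ is non-decreasing. Also $G_J\le\mathbb P(|\mathbf X|\in J)$, and $G_J^{1/2}$ is subadditive over adjacent intervals $J$.*

(ii) *With $q=\min\{\ell^2/(4b^2),1/2\}$,*
$$c_d\Bigl(1-\frac4n\Bigr)\Bigl(1-\frac{\ell^2}{4a^2}\Bigr)_+^{n}G_J(\ell)\le A_J(\ell)\le\frac{c_d\,\mathrm e^{-nq}}{\sqrt{1-q}}\,G_J(\ell),\tag{6}$$
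*where the left side is read as zero if $a=0$.*

The errors in (6) are multiplicative. The bounds therefore remain useful however small the acceptance probability is.

## 3. Limit results for spherically and elliptically symmetric distributions

Let $\mathbf X^{(d)}$ be a sequence of spherically symmetric targets, let $k_x^{(d)}$ be positive constants, and put
$$R_d:=|\mathbf X^{(d)}|/k_x^{(d)},\qquad a_d(\mu):=A\bigl(2\mu k_x^{(d)}/\sqrt d\bigr).$$
We say that the **shell condition** holds if $a_d(1)>0$ and
$$\mathbb E\bigl[(1+R_d^2)\,1_{\{|R_d-1|>\varepsilon\}}\bigr]=o(a_d(1))\qquad\text{for every }\varepsilon>0.\tag{7}$$

The condition holds for *every* sequence of targets supported in shells whose width is $o(1)$ times their radius. For unimodal targets it holds whenever $R_d\to1$ in mean square, since then $a_d(1)\to2\Phi(-1)$ by [15]. Some such condition is needed, because a small mass at another scale can dominate the ESJD. For the Gaussian mixture (11) of [15], with $k_x^{(d)}=\sqrt d$, condition (7) requires the wide component to have weight $o(d^{-2})$. This is the threshold found there.

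### 3.1. A limit theorem for the ESJD

Let the proposals satisfy $|\mathbf Y^{(d)}|/k_y^{(d)}\to1$ in probability. Following [15], we use the transformed scale
$$\mu:=\frac{\sqrt d\,k_y^{(d)}}{2k_x^{(d)}}\,\lambda.$$
By (5), the supremum of the ESJD over all symmetric proposals is $\sup_\ell\ell^2A(\ell)$. We define the **relative efficiency**
$$\mathrm{Eff}_d(\mu):=\frac{S_d^2(\mu)}{\sup_\ell\ell^2A(\ell)}.$$

**Theorem 2.** *Suppose that the shell condition holds. Every subsequence has a further subsequence along which $\mathrm{Eff}_d$ converges, uniformly on $(0,\infty)$, to a function with maximum $1$ of the form*
$$\mu^2\mathrm e^{-\mu^2/2}g(\mu),\qquad g(\mu)\ \text{non-increasing},\quad \mu g(\mu)\ \text{non-decreasing}.\tag{8}$$
*In particular:*

(i) *any optimal transformed scalings satisfy $1\le\liminf\hat\mu_d\le\limsup\hat\mu_d\le\sqrt2$;*

(ii) *$\liminf_d\mathrm{Eff}_d(\mu)\ge\mathcal E(\mu)$ for every $\mu>0$.*

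Since the convergence is uniform on the whole half-line, part (i) concerns the true finite-dimensional optima. The distinction drawn in [15] between the optimum of the limit and the limit of the optima causes no difficulty here.

For unimodal targets, $g$ is proportional to the Mills ratio $\Phi(-\mu)/\phi(\mu)$. The two monotonicity properties in (8) are then Gordon's inequalities [6],
$$\frac{\mu}{1+\mu^2}\le\frac{\Phi(-\mu)}{\phi(\mu)}\le\frac1\mu.$$
When unimodality is dropped, the Gaussian formula is lost but these two properties remain.

No comparable guarantee holds for the acceptance rate.

**Corollary 2.** *Suppose that the shell condition holds and $a_d(1)\to0$. If the scalings $\mu_d$ give an EAR bounded away from zero, then $\mathrm{Eff}_d(\mu_d)\to0$. This applies whenever the targets are supported in shells of relative width $o(1/d)$.*

### 3.2. Sharpness

The extreme cases already occur among uniform distributions on concentric rings. For $\tau>0$ and sets $\Omega_d\subset[0,\tau]$ of positive measure, consider
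$$\pi_d(\mathbf x)\propto1_{\{d(|\mathbf x|-1)\in\Omega_d\}}.\tag{9}$$
These targets satisfy the shell condition with $k_x^{(d)}=1$.

**Theorem 3.** *For each $\tau>0$ and $\theta\in(0,1]$ there are finite unions of intervals $\Omega_d$ for which the targets (9) satisfy*
$$a_d(\mu)\to\theta\,\mathrm e^{-\mu^2/2}\,\frac{\mathbb E(\tau-2\mu|Z|)_+}{2(\mathrm e^{\tau/2}-1)}.\tag{10}$$
*The optimal transformed scalings converge to a limit $\hat\mu(\tau)$, which takes every value in $(1,\sqrt2)$. For each $\mu$, the infimum over $\tau$ of $\lim_d\mathrm{Eff}_d(\mu)$ equals $\mathcal E(\mu)$.*

Hence $4/\sqrt{\mathrm e}$ is the exact minimax constant. The parameter $\theta$ multiplies the optimal acceptance rate by an arbitrarily small factor without changing the optimal scale.

On these examples the ESJD also determines the long-run decay of correlations, so the conclusions are not an artefact of a one-step criterion.

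**Proposition 1.** *Take any targets of the form (9), with $\tau$ fixed. Fix $\mu,t>0$, and propose jumps uniformly on the sphere of radius $2\mu/\sqrt d$. At lag $j_d=\lfloor t/S_d^2\rfloor$ the chain satisfies $\mathbb E[\mathbf X_0\cdot\mathbf X_{j_d}]\to\mathrm e^{-t/2}$.*

### 3.3. Elliptical targets

Suppose that $\mathbf B_d\mathbf X^{(d)}$ is spherically symmetric for an invertible matrix $\mathbf B_d$. The transformed chain is an RWM with proposal $\mathbf B_d\mathbf Y^{(d)}$, and its Euclidean ESJD is the Mahalanobis ESJD of the original chain. Theorem 1 therefore applies when the Gaussian proposal has the shape of the target. For the limit results, the eccentricity condition of [15] suffices.

**Corollary 3.** *Let $\mathbf B_d\mathbf X^{(d)}$ satisfy the shell condition, and let $\mathbf Y^{(d)}$ be spherically symmetric with $|\mathbf Y^{(d)}|/k_y^{(d)}\to1$ in probability. Suppose that the singular values of $\mathbf B_d$ satisfy $\max_i\nu_i^2/\sum_i\nu_i^2\to0$. Then Theorem 2 holds with $k_y^{(d)}$ replaced by $k_y^{(d)}(d^{-1}\sum_i\nu_i^2)^{1/2}$.*

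## 4. Targets with other contours

Fix $k\ge1$. For each $d$, let $\mathbf T=(T_1,\dots,T_k)$ be $C^2$ functions on $\mathbb R^d$ such that $\pi^0:=\mathrm e^{-T_1}$ is a probability density. We make three assumptions.

**(A1)** The Hessians of the $T_j$ have operator norm at most a constant $L$, and $\mathbb E_{\pi^0}|\mathbf X|^3\le\mathrm e^{o(d)}$.

**(A2)** There is a positive definite $k\times k$ matrix $\Sigma$ with the following property. Let $B_\varepsilon$ be the set where, for some $i,j$,
$$|d^{-1}\nabla T_i\cdot\nabla T_j-\Sigma_{ij}|>\varepsilon\quad\text{or}\quad|d^{-1}\Delta T_j-\Sigma_{1j}|>\varepsilon.$$
For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\pi^0(B_\varepsilon)\le\mathrm e^{-c_\varepsilon d}$ for all large $d$.

**(A3)** The target density is $\pi=w_d(\mathbf T)\,\pi^0$, where $w_d$ is measurable and $0\le w_d\le W_d=\mathrm e^{o(d)}$.

Write $I:=\Sigma_{11}$. The basic example has $k=1$ and $\pi^0=\prod_if(x_i)$, where $(\log f)''$ is bounded and continuous and $f$ has a finite third moment. Then $I$ is the Fisher information. The score of $f$ is sub-Gaussian by (18) below, so (A2) follows from Chernoff's bound and integration by parts. Assumption (A3) allows, for instance, conditioning on any event of probability $\mathrm e^{-o(d)}$ that is determined by the log-density.

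One may add further statistics $T_j=\sum_it_j(x_i)$. It suffices that each $t_j''$ is bounded and continuous, that each $t_j'$ is sub-Gaussian under $f$, and that these derivatives and the score are linearly independent.

At a typical point the contours of $\pi^0$ have mean curvature close to $\sqrt{dI}$. Accordingly we use standard Gaussian proposals with $\lambda=2\mu/\sqrt{dI}$. The ESJD is Euclidean.

**Theorem 4.** *Under* (A1)–(A3), *uniformly for $\mu$ in bounded subsets of $(0,\infty)$,*
$$\mu^2-o(1)\le\eta\le k+\mu^2+o(1).\tag{11}$$
*Optimal scalings $\hat\mu_d$ exist, and $\limsup\hat\mu_d\le\sqrt2$. Moreover:*

(i) *If $k=1$, then $\liminf\hat\mu_d\ge1$ and $\liminf S_d^2(\mu)/S_d^2(\hat\mu_d)\ge\mathcal E(\mu)$.*

(ii) *If $k=2$, then*
$$\liminf S_d^2(\mu)/S_d^2(\hat\mu_d)\ge\min\bigl\{\mathrm e^{-\mu^2/2},\ \tfrac12\mu^2\mathrm e^{1-\mu^2/2}\bigr\}.$$
*At $\mu^2=2/\mathrm e$ the right side is $\mathrm e^{-1/\mathrm e}=0.692\ldots$.*

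(iii) *For $k=3$ there is an example in which $S_d^2(\mu)/S_d^2(\hat\mu_d)\to0$ for every fixed $\mu$.*

By part (i), the scale $2.38/\sqrt{dI}$ of [12] is at least 94.8% efficient for all these reweightings at once. Here $I$ is computed from $\pi^0$; the Fisher information of $\pi$ itself may be infinite.

Part (i) is sharp. After dilation by $\sqrt d$, the examples of Theorem 3 satisfy (A3) for the standard Gaussian $\pi^0$, with $W_d=O(\sqrt d)$. Indeed, their supports have Gaussian probability of order $d^{-1/2}$, and $\pi^0$ varies over them by a bounded factor.

## 5. Discussion

Formula (8) explains why the scale is stable. Curvature contributes the factor $\mathrm e^{-\mu^2/2}$, because a straight jump drifts off the contour on which it starts. Everything else about the target acts in the single direction normal to the contours. Enlarging a one-dimensional Gaussian step cannot raise the resulting factor $g$, and can lower it at most in proportion to the step. The ESJD therefore behaves like a function between $\mu\mathrm e^{-\mu^2/2}$ and $\mu^2\mathrm e^{-\mu^2/2}$, whose maxima are close together.

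This suggests a practical precaution. Suppose that a well-tuned sampler is adapted to a version of its target that has been restricted or reweighted according to the log-density. The acceptance rate may fall sharply, but under (A1)–(A3) the original scale is still nearly optimal. Reducing the scale to restore 0.234 may discard almost all the efficiency.

The results have three limitations. The ESJD does not detect slow movement between well-separated rings, and Proposition 1 covers only rings lying within $O(1/d)$ of each other. Without the shell condition, (4) is a necessary condition for optimality and does not choose between several peaks of the ESJD. Finally, we do not claim that the constant in Theorem 4(ii) is sharp.

# Appendix

## A.1. Proof of Lemma 1

We decompose $\pi$ into level sets and split the Gaussian kernel into two halves. These devices are used to prove positivity of Metropolis kernels in [2, 13]; compare also the study of heat content in [3]. Put $F_t=1_{\{\pi>t\}}$ and $u_t=F_t*\varphi_{\lambda/\sqrt2}$. We have
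$$\min\{\pi(\mathbf x),\pi(\mathbf x')\}=\int_0^\infty F_t(\mathbf x)F_t(\mathbf x')\,\mathrm dt$$
and
$$\varphi_{\lambda/\sqrt2}(\mathbf m-\mathbf x)\,\varphi_{\lambda/\sqrt2}(\mathbf x'-\mathbf m)=\varphi_\lambda(\mathbf x'-\mathbf x)\,\varphi_{\lambda/2}\bigl(\mathbf m-\tfrac12(\mathbf x+\mathbf x')\bigr).$$
It follows that
$$\overline\alpha=\int_0^\infty\|u_t\|_2^2\,\mathrm dt,\qquad\text{and $\mathbf M$ has density }\ \overline\alpha^{\,-1}\int_0^\infty u_t^2\,\mathrm dt.\tag{12}$$
By Plancherel's theorem, $\overline\alpha(\lambda)=\int\mathrm e^{-\lambda^2|\xi|^2/2}\nu(\mathrm d\xi)$, where $\nu$ is the probability measure with density proportional to $\int|\widehat F_t|^2\,\mathrm dt$. Differentiation gives
$$\eta\,\overline\alpha=\lambda^2\int_0^\infty\|\nabla u_t\|_2^2\,\mathrm dt\ge0.\tag{13}$$
Differentiating $\varphi_\lambda$ instead gives $\eta=d-\mathbb E_a|\mathbf Z|^2$, and hence $S^2=\lambda^2\overline\alpha(d-\eta)$.

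The function $S^2$ is continuous and at most $d\lambda^2$. By symmetry of the accepted pair,
$$S^2\le4\,\mathbb E\bigl[|\mathbf X|^21_{\{\text{accept}\}}\bigr].\tag{14}$$
Since $\overline\alpha\to0$ as $\lambda\to\infty$, a maximiser exists when $\mathbb E|\mathbf X|^2<\infty$.

Write $s=\lambda^2|\xi|^2$. Then $S^2=\lambda^2\int(d-s)\mathrm e^{-s/2}\,\mathrm d\nu$, so
$$\lambda\,\frac{\mathrm dS^2}{\mathrm d\lambda}=\lambda^2\int\{2d-(d+4)s+s^2\}\mathrm e^{-s/2}\,\mathrm d\nu\ge\lambda^2\overline\alpha\,\{2d-(d+4)\eta\}.$$
The left side vanishes at $\hat\lambda$, which gives the lower bound in (2). Next, $(\lambda^d\overline\alpha)'=\lambda^{d-3}S^2(\lambda)\le\lambda^{d-3}S^2(\hat\lambda)$. Integrating over $(0,\hat\lambda)$ gives $(d-2)\hat\lambda^2\overline\alpha(\hat\lambda)\le S^2(\hat\lambda)$, which is the upper bound. □

## A.2. Proof of Theorem 1

Fix $t$ such that $u=u_t$ is not identically zero. Then $u$ is smooth, positive, bounded and radial, and lies in the Sobolev space $H^2$. Primes denote derivatives in $r=|\mathbf x|$, and integrals are over $\mathbb R^d$. The divergence theorem, applied to $u^2\mathbf x/r^2$, gives
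$$\int\frac{uu'}r=-\frac{d-2}2\int\frac{u^2}{r^2}.\tag{15}$$
Expanding $\int\{u'+(d-2)u/(2r)\}^2\ge0$ now gives Hardy's inequality,
$$\int(u')^2\ge\frac{(d-2)^2}4\int\frac{u^2}{r^2}.$$

For the other direction, the Hessian of $\log u$ equals $-2\lambda^{-2}\mathbf I_d$ plus a positive multiple of a covariance matrix. This is the Euclidean case of Hamilton's estimate [7]. In the radial direction it gives $(u')^2-uu''\le2u^2/\lambda^2$. Also
$$\int(u')^2=-\int u\,\Delta u=-\int uu''-(d-1)\int\frac{uu'}r.$$
Adding $\int(u')^2$ to both sides and using (15), we find
$$2\int(u')^2\le\frac2{\lambda^2}\int u^2+\frac{(d-1)(d-2)}2\int\frac{u^2}{r^2}.$$
Integrate the two inequalities over $t$ and apply (12) and (13). This proves (3), and (4) follows from (2). □

## A.3. An identity for the elasticity, and proof of Corollary 1

The next lemma integrates by parts along the contours only, so it requires no regularity of the density across them. This calculation, and the completion of the square that follows it, are modelled on Huisken's monotonicity formula [8].

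**Lemma 3.** *Let $\pi=h(T_1,\dots,T_k)$, where $h$ is measurable and the $T_j$ are $C^1$. Let $\mathbf N$ be a $C^1$ field of symmetric matrices, bounded with bounded derivatives, such that $\mathbf N\nabla T_j=\nabla T_j$ for all $j$. For Gaussian proposals,*
$$\eta=\mathbb E_a\bigl[\operatorname{tr}\mathbf N+\lambda\,(\operatorname{div}\mathbf N)\cdot\mathbf Z-\mathbf Z^{\mathsf T}\mathbf N\mathbf Z\bigr],\tag{16}$$
*where $\mathbf N$ and its divergence are evaluated at $\mathbf X'$.*

**Proof.** Fix $\mathbf x$ and let $\mathbf V(\mathbf x')=\varphi_\lambda(\mathbf x'-\mathbf x)\{\mathbf I_d-\mathbf N(\mathbf x')\}(\mathbf x'-\mathbf x)$. Both $\mathbf V$ and $\operatorname{div}\mathbf V$ are integrable, and $\mathbf V\cdot\nabla T_j=0$. For $F\in C_c^1(\mathbb R^k)$ we therefore have
$$\int F(\mathbf T)\operatorname{div}\mathbf V=\int\operatorname{div}\{F(\mathbf T)\mathbf V\}=0.$$
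Thus the image under $\mathbf T$ of the finite signed measure $\operatorname{div}\mathbf V\,\mathrm d\mathbf x'$ is zero. The first integral then vanishes for every bounded measurable $F$, and in particular for $F=\min\{\pi(\mathbf x),h\}$. Now
$$\operatorname{div}\mathbf V/\varphi_\lambda=d-|\mathbf Z|^2-\operatorname{tr}\mathbf N-\lambda(\operatorname{div}\mathbf N)\cdot\mathbf Z+\mathbf Z^{\mathsf T}\mathbf N\mathbf Z.$$
Integrate over $\mathbf x$ and use $\eta=d-\mathbb E_a|\mathbf Z|^2$. □

For Corollary 1, take $T_1=|\mathbf x|^2$, $\mathbf n=\mathbf x/|\mathbf x|$ and $\mathbf N=\chi\,\mathbf n\mathbf n^{\mathsf T}+(1-\chi)\mathbf I_d$. Here $\chi$ is smooth, vanishes near the origin, and equals one for $|\mathbf x|\ge a/2$. On the support of $\pi$ we have $\operatorname{div}\mathbf N=H\mathbf n$, where $H=(d-1)/|\mathbf x|$. The integrand in (16) is
$$1+\lambda H(\mathbf n\cdot\mathbf Z)-(\mathbf n\cdot\mathbf Z)^2\le1+\lambda^2H^2/4.$$
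Hence $\eta\le1+\lambda^2(d-1)^2/(4a^2)$, and (2) gives the lower bound.

For the upper bound, the parallelogram law and Lemma 1 give
$$\mathbb E_a|\mathbf M|^2=\mathbb E_a|\mathbf X|^2+\lambda^2\eta/4.$$
At $\hat\lambda$ this is at most $b^2+\hat\lambda^2/2$. Jensen's inequality and (4) now give $\hat\lambda^2(d-2)^2\le8b^2+4\hat\lambda^2$, as required. □

## A.4. Proof of Lemma 2

(i) Let $f_t(r)=\omega_d^{1/2}r^{(d-1)/2}1_{\{p(r)>t,\ r\in J\}}$. As in (12), but now on the real line,
$$G_J(\ell)=\int_0^\infty\bigl\|f_t*\varphi_{\ell/(2\sqrt n)}\bigr\|_2^2\,\mathrm dt.$$
Gaussian convolution is a contraction semigroup on $L^2$, so $G_J$ is non-increasing and at most $\int\|f_t\|_2^2\,\mathrm dt=\mathbb P(|\mathbf X|\in J)$. Subadditivity of $G_J^{1/2}$ is the triangle inequality. Finally,
$$c_d\,\ell\,G_J(\ell)=\frac{\omega_{d-1}}{\omega_d}\int C_J(v)\,\mathrm e^{-nv^2/\ell^2}\,\mathrm dv,$$
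which is non-decreasing in $\ell$.

(ii) Let $r=|\mathbf x|$, $r'=|\mathbf x+\mathbf y|$ and $z=(r'-r)^2/\ell^2$. Let $\rho$ be the distance from $\mathbf x$ to the line spanned by $\mathbf y$. Passing from cylindrical coordinates to $(r,r')$ gives
$$\mathrm d\mathbf x=\frac{\omega_{d-1}}\ell\,rr'\rho^{2n}\,\mathrm dr\,\mathrm dr',\qquad\rho^2=rr'(1-z)\Bigl\{1-\frac{\ell^2(1-z)}{4rr'}\Bigr\},\tag{17}$$
on the region $|r'-r|<\ell<r+r'$.

If $r,r'\le b$, then $\rho^2\le rr'\mathrm e^{-q}\mathrm e^{-(1-q)z}$. Therefore
$$A_J(\ell)\le\frac{c_d\,\mathrm e^{-nq}}{\sqrt{1-q}}\,G_J\Bigl(\frac\ell{\sqrt{1-q}}\Bigr),$$
and the upper bound follows from (i).

For the lower bound we may assume $\ell<2a$. The constraint $\ell<r+r'$ is then automatic, and $\rho^2\ge rr'(1-z)\{1-\ell^2/(4a^2)\}$. For $z\ge0$ and $n\ge1$,
$$(1-z)_+^n\ge\mathrm e^{-nz}(1-nz^2)\ge\mathrm e^{-nz}-\frac{16}{\mathrm e^2n}\,\mathrm e^{-nz/2}.$$
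Hence
$$A_J(\ell)\ge c_d\Bigl(1-\frac{\ell^2}{4a^2}\Bigr)^n\Bigl\{G_J(\ell)-\frac{16\sqrt2}{\mathrm e^2n}\,G_J(\sqrt2\,\ell)\Bigr\}.$$
Now use (i) and $16\sqrt2/\mathrm e^2<4$. □

## A.5. Proofs of Theorem 2 and its corollaries

Rescale so that $k_x^{(d)}=1$, and write $\ell_\mu=2\mu/\sqrt d$. By (7), we can choose $\varepsilon_d\to0$ so slowly that
$$\delta_d:=\mathbb E\bigl[(1+R_d^2)1_{\{|R_d-1|>\varepsilon_d\}}\bigr]=o(a_d(1)).$$
Let $J=[1-\varepsilon_d,1+\varepsilon_d]$ and $\gamma_d=G_J(\ell_1)$.

*Bounded $\mu$.* We have $0\le A-A_J\le2\delta_d$. By Lemma 2, for each $K$,
$$A_J(\ell_\mu)=(1+o(1))\,\mathrm e^{-\mu^2/2}G_J(\ell_\mu)\qquad\text{uniformly for }\mu\in(0,K].$$
Taking $\mu=1$ shows that $\gamma_d\sim\mathrm e^{1/2}a_d(1)$, so $\delta_d=o(\gamma_d)$. Put
$$g_d(\mu)=G_J(\ell_\mu)/\gamma_d,\qquad\psi_d(\mu)=\mu^2a_d(\mu)/\gamma_d.$$
The function $g_d$ has the monotonicity properties in (8), and $g_d(1)=1$. Thus $\log g_d$ is a 1-Lipschitz function of $\log\mu$, and $\mu^2g_d(\mu)\le\max(\mu,\mu^2)$. It follows that
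$$\psi_d(\mu)-\mu^2\mathrm e^{-\mu^2/2}g_d(\mu)\to0\qquad\text{uniformly on }(0,K].$$

*Large $\mu$.* Let $b=1+\varepsilon_d$ and $J'=[0,b]$. The difference $A-A_{J'}$ counts pairs whose larger radius exceeds $b$. By symmetry it is twice the contribution from $|\mathbf x|\ge|\mathbf x+\mathbf y|$, that is, from $\mathbf x\cdot\mathbf y\le-\ell^2/2$. Bounding the minimum by $\pi(\mathbf x)$ and using spherical symmetry gives
$$(A-A_{J'})(\ell_\mu)\le\mathbb P(R_d>b,\ |X_1|\ge\ell_\mu/2)\le\frac{4\,\mathbb E[R_d^21_{\{R_d>b\}}]}{d\,\ell_\mu^2}\le\frac{\delta_d}{\mu^2}.$$
The term $A_{J'}(\ell_\mu)$ vanishes if $\ell_\mu>2b$. Otherwise $q\ge\ell_\mu^2/(8b^2)$ in (6), so $nq\ge\mu^2/5$ for large $d$. For $\mu\ge1$, Lemma 2(i) gives $G_{J'}(\ell_\mu)\le(\gamma_d^{1/2}+\delta_d^{1/2})^2$. For large $d$, therefore,
$$\psi_d(\mu)\le2\mu^2\mathrm e^{-\mu^2/5}+\delta_d/\gamma_d\qquad\text{for all }\mu\ge1.$$

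*Passage to the limit.* By the Arzelà–Ascoli theorem, any subsequence has a further subsequence along which $g_d$ converges locally uniformly to a positive function $g$. The estimates above show that $\psi_d$ then converges to $\psi(\mu)=\mu^2\mathrm e^{-\mu^2/2}g(\mu)$ uniformly on $(0,\infty)$. By (5),
$$\mathrm{Eff}_d(\mu)=\mathbb E\bigl[\psi_d\bigl(\mu|\mathbf Y^{(d)}|/k_y^{(d)}\bigr)\bigr]\big/\sup\psi_d.$$
The function $\psi$ vanishes at $0$ and $\infty$, so it is bounded and uniformly continuous in $\log\mu$. Hence $\mathrm{Eff}_d\to\psi/\max\psi$ uniformly, which proves (8).

The factorisation $\psi=(\mu\mathrm e^{-\mu^2/2})(\mu g)$ shows that $\psi$ increases strictly on $(0,1]$. The factorisation $\psi=(\mu^2\mathrm e^{-\mu^2/2})g$ shows that it decreases strictly on $[\sqrt2,\infty)$. This proves (i).

Let $\mu_*$ maximise $\psi$. If $\mu_*\le\mu$, the first factorisation gives
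$$\frac{\psi(\mu)}{\psi(\mu_*)}\ge\frac{\mu\mathrm e^{-\mu^2/2}}{\mu_*\mathrm e^{-\mu_*^2/2}}\ge\mu\,\mathrm e^{(1-\mu^2)/2}.$$
If $\mu_*\ge\mu$, the second gives $\psi(\mu)/\psi(\mu_*)\ge\frac12\mu^2\mathrm e^{1-\mu^2/2}$ in the same way. This proves (ii). □

**Proof of Corollary 2.** For large $d$, the functions $\psi_d$ are bounded by a constant $C$. The EAR at $\mu_d$ is therefore at most
$$\mathbb P\bigl(|\mathbf Y^{(d)}|<k_y^{(d)}/2\bigr)+4C\gamma_d/\mu_d^2.$$
Since $\gamma_d\to0$, we must have $\mu_d\to0$. Uniform convergence in Theorem 2 then gives $\mathrm{Eff}_d(\mu_d)\to0$. If the radius is confined to an interval of length $o(1/d)$, then $C_J\le1$ and $C_J(v)$ vanishes once $|v|$ exceeds that length. Hence $\gamma_d\to0$. □

**Proof of Corollary 3.** Let $\mathbf Z'$ be standard Gaussian and independent of $|\mathbf Y^{(d)}|$. Then $|\mathbf B_d\mathbf Y^{(d)}|^2$ has the law of $|\mathbf Y^{(d)}|^2\sum_i\nu_i^2Z_i'^2/|\mathbf Z'|^2$. The ratio $\sum_i\nu_i^2Z_i'^2/\sum_i\nu_i^2$ has mean one and variance at most $2\max_i\nu_i^2/\sum_i\nu_i^2$. Thus the transformed proposal satisfies the hypothesis of Theorem 2. □

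## A.6. Proofs of Theorem 3 and Proposition 1

Divide $[0,\tau]$ into $d$ equal cells. From the cell with left endpoint $s$, put the initial fraction $\theta\mathrm e^{-s/2}$ into $\Omega_d$. The measures $1_{\Omega_d}(s)\,\mathrm ds$ converge weakly to $\theta\mathrm e^{-s/2}\,\mathrm ds$ on $[0,\tau]$.

Take $J=[1,1+\tau/d]$ and substitute $r=1+s/d$. Since $r^{(d-1)/2}\to\mathrm e^{s/2}$ uniformly,
$$G_J(\ell_\mu)=(1+o(1))\,\frac{\iint_{\Omega_d^2}\mathrm e^{(s+s')/2}\varphi_{2\mu}(s-s')\,\mathrm ds\,\mathrm ds'}{\int_{\Omega_d}\mathrm e^s\,\mathrm ds}\to\frac{\theta\,\mathbb E(\tau-2\mu|Z|)_+}{2(\mathrm e^{\tau/2}-1)}.$$
Lemma 2 now gives (10). Hence the limit in Theorem 2 is proportional to $\psi_\tau(\mu)=\mu^2\mathrm e^{-\mu^2/2}g_\tau(\mu)$, where
$$g_\tau(\mu)=\frac{\mathbb E(\tau-2\mu|Z|)_+}{\mathbb E(\tau-2|Z|)_+}.$$

The function $x\mapsto(\tau-2\mathrm e^x)_+$ and the density of $\log|Z|$ are log-concave. Convolution preserves log-concavity [11], so $g_\tau$ is log-concave in $\log\mu$. Thus $\psi_\tau$ is strictly log-concave in $\log\mu$ and has a unique maximiser $\hat\mu(\tau)$. This maximiser lies in $[1,\sqrt2]$, and by uniqueness it is continuous in $\tau$.

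We have $g_\tau(\mu)\to1/\mu$ as $\tau\to0$, and $g_\tau(\mu)\to1$ as $\tau\to\infty$. Both limits are locally uniform. Hence $\hat\mu(\tau)$ tends to $1$ and to $\sqrt2$ respectively, and $\psi_\tau/\max\psi_\tau$ tends to the two functions in (1). Together with Theorem 2(ii), this proves Theorem 3. □

**Proof of Proposition 1.** The variables $s_j=d(|\mathbf X_j|-1)$ form a Markov chain. By (17), the proposed radius has conditional density $\omega_{d-1}r^{2-d}r'\rho^{d-3}/(\omega_d\ell_\mu)$. For $s,s'\in[0,\tau]$, each of $r,r',\rho$ is $1+O(1/d)$, and $\omega_{d-1}/(\omega_d\ell_\mu)$ is of order $d$. The density of the proposed $s'$ on $[0,\tau]$ therefore lies between positive constants $c$ and $C$.

Consequently the acceptance probability from any state is at most $C|\Omega_d|$, and the radial chain satisfies Doeblin's condition with constant $c|\Omega_d|$. Write $a=a_d(\mu)$. Acceptance indicators at lag $j\ge1$ have covariance at most
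$$a\,C|\Omega_d|\,(1-c|\Omega_d|)^{j-1}$$
in absolute value. The number of acceptances in $j_d$ steps thus has mean $j_da\sim td/(4\mu^2)$ and variance at most $(1+2C/c)j_da$. Its ratio to its mean tends to one in probability.

Condition on the radii and the acceptance indicators. Each accepted jump turns $\mathbf X/|\mathbf X|$ in a uniformly random tangent direction, through an angle $\vartheta$ with
$$1-\cos\vartheta=\frac{\ell_\mu^2-(r'-r)^2}{2rr'}=\frac{2\mu^2}d\,\{1+O(1/d)\}.$$
The conditional expectation of the inner product of the initial and final directions is the product of these cosines. This product is bounded and tends to $\mathrm e^{-t/2}$ in probability, while the radii tend to one uniformly. □

## A.7. Proof of Theorem 4

Write $U=T_1$, $W=W_d$ and $\kappa=4L/I$, so that $L\lambda^2d=\kappa\mu^2$. Constants $c,C$ do not depend on $d$, $\mu$ or $\varepsilon$. We take $\varepsilon\le I/8$ small, and then $d$ large.

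*Step 1: two estimates for $\pi^0$.* Integrating the inequality $\mathrm e^{-U(\mathbf x)+\mathbf y\cdot\nabla U(\mathbf x)}\le\mathrm e^{-U(\mathbf x-\mathbf y)+L|\mathbf y|^2/2}$ gives
$$\mathbb E_{\pi^0}\,\mathrm e^{\mathbf y\cdot\nabla U}\le\mathrm e^{L|\mathbf y|^2/2},\qquad\text{whence}\quad\mathbb E_{\pi^0}|\nabla U|^8\le Cd^4.\tag{18}$$
Similarly, $U(\mathbf x)-2U(\mathbf x-\mathbf y)\le-U(\mathbf x-2\mathbf y)+L|\mathbf y|^2$ gives $\int\pi^0(\mathbf x-\mathbf y)^2/\pi^0(\mathbf x)\,\mathrm d\mathbf x\le\mathrm e^{L|\mathbf y|^2}$. By Jensen's inequality, if $L\lambda^2\le1/2$,
$$\int\frac{(\pi^0*\varphi_{\lambda/\sqrt2})^2}{\pi^0}\le(1-L\lambda^2)^{-d/2}\le\mathrm e^{\kappa\mu^2}.\tag{19}$$

*Step 2: the EAR is not exponentially small.* Let $\alpha^0(\mathbf x)$ be the acceptance probability from $\mathbf x$ for the target $\pi^0$. As in [1], retaining only proposals with $\nabla U(\mathbf x)\cdot\mathbf Y\le0$ gives
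$$\alpha^0(\mathbf x)\ge\tfrac12\,\mathbb E\,\mathrm e^{-L\lambda^2|\mathbf Y|^2/2}\ge\tfrac12\mathrm e^{-\kappa\mu^2/2}.$$
Let $Q$ be the bilinear form on bounded functions with kernel $\min\{\pi^0(\mathbf x),\pi^0(\mathbf x')\}\varphi_\lambda(\mathbf x'-\mathbf x)$. It is positive semidefinite, by the decomposition in A.1, and $Q(1,1)\le1$. Regard $w=w_d(\mathbf T)$ as a function on $\mathbb R^d$. Since $\min\{w(\mathbf x),w(\mathbf x')\}\ge w(\mathbf x)w(\mathbf x')/W$, the Cauchy–Schwarz inequality gives
$$\overline\alpha\ge\frac{Q(w,w)}W\ge\frac{Q(w,1)^2}W=\frac{(\mathbb E_\pi\alpha^0)^2}W\ge\frac{\mathrm e^{-\kappa\mu^2}}{4W}.\tag{20}$$

*Step 3: the lower bound on $\eta$.* Since $u_t^2\le u_t$, (12) shows that the density of $\mathbf M$ is at most $W(\pi^0*\varphi_{\lambda/\sqrt2})/\overline\alpha$. In particular $u_t\nabla U\in L^2$ for almost every $t$. Expand $\int|\nabla u_t+\frac12u_t\nabla U|^2\ge0$, integrate the cross term by parts, and use (13). This gives
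$$\eta\ge\lambda^2\,\mathbb E_a\bigl[\bigl(\tfrac12\Delta U-\tfrac14|\nabla U|^2\bigr)(\mathbf M)\bigr].$$
The function inside the expectation is at least $d(I-3\varepsilon)/4-C(d+|\nabla U|^2)1_{B_\varepsilon}$. By Hölder's inequality and (18)–(20), if $L\lambda^2\le1/2$,
$$\mathbb E_a\bigl[\{(d+|\nabla U|^2)1_{B_\varepsilon}\}(\mathbf M)\bigr]\le C\,d\,W^2\,\mathrm e^{3\kappa\mu^2/2-c_\varepsilon d/4}.$$
There is therefore $\beta_\varepsilon>0$ such that
$$\eta\ge(1-4\varepsilon/I)\,\mu^2\qquad\text{whenever }\mu^2\le\beta_\varepsilon d.\tag{21}$$

*Step 4: the upper bound on $\eta$.* Let $\mathbf D$ be the $d\times k$ matrix with columns $\nabla T_j$. Where it has full rank, let $\mathbf P$ be the orthogonal projection onto its range. Choose a smooth function $\chi$ of symmetric $k\times k$ matrices, with values in $[0,1]$, that equals one near $\Sigma$ and has compact support among the positive definite matrices. Apply Lemma 3 with
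$$\mathbf N=\chi\mathbf P+(1-\chi)\mathbf I_d,\qquad\chi=\chi(\mathbf D^{\mathsf T}\mathbf D/d).$$

On the support of $\chi$, both $\mathbf D/\sqrt d$ and $(\mathbf D^{\mathsf T}\mathbf D/d)^{-1}$ have bounded operator norm. By (A1), the derivative of $\mathbf D/\sqrt d$ in any unit direction has operator norm at most $C/\sqrt d$. The same is then true of $\mathbf N$, so $|\operatorname{div}\mathbf N|\le C\sqrt d$. Since $0\le\mathbf N\le\mathbf I_d$, the integrand in (16) is everywhere at most $d+C\mu|\mathbf Z|$.

Near any point outside $B_\varepsilon$ we have $\mathbf N=\mathbf P=\sum_j\mathbf c_j\nabla T_j^{\mathsf T}$, where the $\mathbf c_j$ are the columns of $\mathbf D(\mathbf D^{\mathsf T}\mathbf D)^{-1}$. Hence
$$\operatorname{div}\mathbf N=\mathbf H+\sum_j(\nabla T_j\cdot\nabla)\mathbf c_j,\qquad\mathbf H:=\sum_j(\Delta T_j)\,\mathbf c_j.$$
The derivatives of $\mathbf c_j$ in unit directions have norm $O(1/d)$, so the second term has norm $O(d^{-1/2})$. The vector $\mathbf H$ lies in the range of $\mathbf P$, and (A2) gives
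$$|\mathbf H|^2=(\Delta\mathbf T)^{\mathsf T}(\mathbf D^{\mathsf T}\mathbf D)^{-1}\Delta\mathbf T\le dI(1+C\varepsilon).$$
Now $\lambda\mathbf H\cdot\mathbf P\mathbf Z-|\mathbf P\mathbf Z|^2\le\lambda^2|\mathbf H|^2/4$. Outside $B_\varepsilon$, the integrand is therefore at most
$$k+(1+C\varepsilon)\mu^2+C\mu|\mathbf Z|/d.$$

Lemma 1 gives $\mathbb E_a|\mathbf Z|\le\sqrt d$. By symmetry of the accepted pair, the contribution from $\mathbf X'\in B_\varepsilon$ is at most $(d+C\mu\sqrt d)\,W\pi^0(B_\varepsilon)/\overline\alpha$. Using (20), we conclude that for each fixed $K$,
$$\eta\le k+(1+C\varepsilon)\mu^2+C\mu d^{-1/2}+\mathrm e^{-c_\varepsilon d/2}\qquad(0<\mu\le K).\tag{22}$$
Together, (21) and (22) prove (11).

*Step 5: the optimum.* Maximisers exist by Lemma 1. That lemma and (22) also give
$$S_d^2(\mu)=(1+o(1))\,(4/I)\,\mu^2\,\overline\alpha\qquad\text{uniformly on }(0,K].$$
By (20), $S_d^2(\hat\mu_d)\ge S_d^2(1)\ge c/W$. Since $S_d^2(\mu)\le4\mu^2/I$, we also have $\hat\mu_d^2\ge c/W$.

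Integrating (21), and using the monotonicity of $\overline\alpha$, gives $\overline\alpha\le\mathrm e^{-\beta_\varepsilon d/4}$ whenever $\mu^2\ge\beta_\varepsilon d$. For such $\mu$, (14) and Hölder's inequality give
$$S_d^2(\mu)\le4\bigl(W\,\mathbb E_{\pi^0}|\mathbf X|^3\bigr)^{2/3}\mathrm e^{-\beta_\varepsilon d/12}=o(1/W).$$
Thus $\hat\mu_d^2<\beta_\varepsilon d$, and (2) and (21) yield $\limsup\hat\mu_d^2\le2$. If $k=1$, then (2) and (22) yield $\liminf\hat\mu_d^2\ge1$.

Regard $\eta$ as a function of the transformed scale. For fixed $\mu$,
$$\log\frac{S_d^2(\mu)}{S_d^2(\hat\mu_d)}=\int_{\hat\mu_d}^{\mu}\{2-\eta(s)\}\frac{\mathrm ds}s+o(1).$$
Use (21) if $\hat\mu_d\ge\mu$, and (22) otherwise. The last term of (22) contributes $o(1)$, because $\log(1/\hat\mu_d)\le o(d)$. Since $\varepsilon$ is arbitrary, the ratio of ESJDs is at least $1-o(1)$ times
$$\frac{\mu^2\mathrm e^{-\mu^2/2}}{\hat\mu_d^2\,\mathrm e^{-\hat\mu_d^2/2}}\qquad\text{or}\qquad\frac{\mu^{2-k}\mathrm e^{-\mu^2/2}}{\hat\mu_d^{2-k}\,\mathrm e^{-\hat\mu_d^2/2}},$$
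respectively. The first denominator is at most $2/\mathrm e$. The second is at most $\mathrm e^{-1/2}$ if $k=1$, and at most $1$ if $k=2$. This proves (i) and (ii).

*Step 6: the example for $k=3$.* Let $\pi^0$ be standard Gaussian, and let $T_2=\sqrt d\,x_1$ and $T_3=\sqrt d\,x_2$. Then (A1) and (A2) hold with $\Sigma=\mathbf I_3$. Put $\delta=1/d$, and let $\pi$ be $\pi^0$ conditioned on
$$\widetilde{\mathbf T}:=\bigl(\tfrac12(|\mathbf x|^2-d),\,T_2,\,T_3\bigr)\in[0,\delta]^3.$$
Under $\pi^0$, the density of $\widetilde{\mathbf T}$ is a product of two Gaussian densities and a gamma density evaluated within $O(1)$ of its mean. On this cube it is uniformly asymptotic to a constant times $d^{-3/2}$. Hence (A3) holds with $W=O(d^{9/2})$, and under $\pi$ the vector $\widetilde{\mathbf T}/\delta$ is asymptotically uniform on $[0,1]^3$.

For $\mu\le1$, the proposed increment of $\widetilde{\mathbf T}$ is $O_p(\mu)$. At $\mu=\delta^{5/4}$ the EAR therefore tends to one, and the ESJD is asymptotic to $4\delta^{5/2}$.

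Now fix $\mu$. Acceptance confines each of $Y_1,Y_2$ to an interval of length $\delta/(2\mu)$. Given these two variables, it confines $\frac12|\mathbf x_\perp+\lambda\mathbf Y_\perp|^2$ to an interval of length $\delta$, where $\perp$ denotes the other $d-2$ coordinates. The characteristic function of this last variable has modulus
$$(1+\lambda^4s^2)^{-(d-2)/4}\exp\Bigl\{-\frac{\lambda^2|\mathbf x_\perp|^2s^2}{2(1+\lambda^4s^2)}\Bigr\}.$$
On the support of $\pi$ we have $\lambda^2|\mathbf x_\perp|^2\to4\mu^2$ uniformly. The modulus is thus at most $\mathrm e^{-\mu^2s^2/2}$ for $|s|\le\lambda^{-2}$, and its integral over $|s|>\lambda^{-2}$ tends to zero. By Fourier inversion the variable has a uniformly bounded density. It follows that $S_d^2(\mu)\le4\mu^2\overline\alpha=O(\delta^3)=o(\delta^{5/2})$, which proves (iii). □

# References

[1] Andrieu, C., Lee, A., Power, S. and Wang, A.Q. (2024). Explicit convergence bounds for Metropolis Markov chains: Isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* **34** 4022–4071.

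[2] Baxendale, P.H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* **15** 700–738.

[3] van den Berg, M. and Gittins, K. (2024). Qualitative properties of the heat content. arXiv:2408.02447.

[4] Beskos, A., Roberts, G., Thiery, A. and Pillai, N. (2018). Asymptotic analysis of the random walk Metropolis algorithm on ridged densities. *Ann. Appl. Probab.* **28** 2966–3001.

[5] Fill, J.A. and Janson, S. (2026). Positive autocorrelation at unit lag for stationary random walk Metropolis–Hastings in $\mathbb R^d$. arXiv:2601.19323.

[6] Gordon, R.D. (1941). Values of Mills' ratio of area to bounding ordinate and of the normal probability integral for large values of the argument. *Ann. Math. Statist.* **12** 364–366.

[7] Hamilton, R.S. (1993). A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.* **1** 113–126.

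[8] Huisken, G. (1990). Asymptotic behavior for singularities of the mean curvature flow. *J. Differential Geom.* **31** 285–299.

[9] Neal, P., Roberts, G. and Yuen, W.K. (2012). Optimal scaling of random walk Metropolis algorithms with discontinuous target densities. *Ann. Appl. Probab.* **22** 1880–1927.

[10] Plecháč, P. and Simpson, G. (2019). Sampling from rough energy landscapes. arXiv:1903.09998.

[11] Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

[12] Roberts, G.O., Gelman, A. and Gilks, W.R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* **7** 110–120.

[13] Rudolf, D. and Ullrich, M. (2013). Positivity of hit-and-run and related algorithms. *Electron. Commun. Probab.* **18**, no. 49.

[14] Sherlock, C. (2013). Optimal scaling of the random walk Metropolis: General criteria for the 0.234 acceptance rule. *J. Appl. Probab.* **50** 1–15.

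[15] Sherlock, C. and Roberts, G. (2009). Optimal scaling of the random walk Metropolis on elliptically symmetric unimodal targets. *Bernoulli* **15** 774–798.

[16] Vogrinc, J. and Kendall, W.S. (2021). Counterexamples for optimal scaling of Metropolis–Hastings chains with rough target densities. *Ann. Appl. Probab.* **31** 972–1019.

[17] Yang, J., Roberts, G.O. and Rosenthal, J.S. (2020). Optimal scaling of random-walk Metropolis algorithms on general target distributions. *Stochastic Process. Appl.* **130** 6094–6132.
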